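\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\avg}{avg}
\begin{document}

\title{Global Ergodicity of Fisher's Infinitesimal Model via Domain Mixup}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fisher's infinitesimal model is the standard description of how a quantitative trait is inherited. A child receives the average of its parents' traits plus Gaussian noise, and survives with probability $e^{-m(x)}$. Convergence to a unique equilibrium from every initial population was known for quadratic $m$. For other strongly convex $m$, it was known for initial data whose tails already match those of the equilibrium. We treat reproduction as \textit{same-domain mixup} and show that the variance of the mixed sample controls the influence of each generation on the next. We then prove that, in every dimension and for every convex $m$ with $0<\int e^{-m}<\infty$, the discrete-generation model has exactly one equilibrium, which attracts every initial distribution exponentially fast. We also obtain the optimal rate for strongly convex $m$ with no condition on the initial data and, in dimension one, the exact speed at which a population loses track of a moving optimum.
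\end{abstract}

\section{Introduction}
Traits such as height or crop yield depend on a very large number of genes. The infinitesimal model \cite{fisher,bev} summarizes their inheritance in one rule: the trait of a child is Gaussian around the midpoint of the traits of its parents. Together with selection, this rule defines a map from the trait distribution of one generation to that of the next. The first question about this map is whether the population settles, and whether the outcome depends on where it started. The map is nonlinear and does not preserve order, so Perron--Frobenius theory does not apply to it.

As an example, consider a breeder who keeps only the individuals whose traits lie in prescribed ranges. The distribution is no longer Gaussian after one round, and strong selection of this kind has been studied numerically and by approximation \cite{turelli}. The same dynamics arise in data augmentation, when samples of one class are repeatedly mixed, perturbed by noise and filtered by a fixed classifier. In both cases one would like to know whether anything of the original population remains in the long run.

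Rigorous work began with continuous-time models in the regimes of small variance or weak selection \cite{cgp,patout,raoul}. For discrete generations, Calvez, Lepoutre and Poyato \cite{clp} proved uniqueness and global convergence under quadratic selection, where the computations are Gaussian. Calvez, Poyato and Santambrogio \cite{cps} found a contraction for strongly convex selection in dimension one, and Khudiakova, Maas and Pedrotti \cite{kmp} extended it to all dimensions. That contraction applies to log-Lipschitz perturbations of the equilibrium. To our knowledge, uniqueness among all distributions and convergence from arbitrary data have remained open beyond the quadratic case, as has selection that is convex but not strongly convex.

The same averaging appears in a different subject. Zhong and Tandon \cite{zt} apply mixup \cite{mixup} to pairs of samples from the same class. This keeps the class mean and multiplies the variance by $g(\lambda)=\lambda^2+(1-\lambda)^2$. In their Gaussian model the class prior shifts the decision threshold in proportion to the mixed variance, so reducing that variance weakens the prior. Sexual reproduction is same-domain mixup with $\lambda=1/2$, and the parental distribution plays the part of the prior. We prove an analogous statement for log-concave laws and apply it across the whole family tree.

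\textbf{Main Contributions}
We remove both the condition on the initial data and the assumption of strong convexity. For every integrable log-concave survival function, there is one equilibrium and every population converges to it exponentially fast. This covers truncation to a convex body and selection with linear growth. The main tool is a gradient inequality whose contraction factor is an explicit function of the conditional variance of the mixed sample. Under strong convexity we obtain the sharp rate of \cite{cps,kmp} for all initial data. We also give a condition for tracking a moving optimum, which is necessary and sufficient in dimension one.

Several ingredients are borrowed. The halving of variance by blending is classical in genetics. The pedigree representation is used in \cite{clp}. The propagation of log-concavity and the differentiation of the backward kernel come from \cite{cps}, and the anisotropy of that kernel is exploited in \cite{cps,kmp}. Quantitative variance loss under convex truncation appears in learning theory \cite{vempala}.

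\section{Preliminaries and Problem Statement}
Traits take values in $\R^d$. We write $\gamma$ for the standard Gaussian density and identify a measure with its density when it has one. Total variation distance and relative entropy are denoted by $\TV$ and $\KL$.

\vspace{5pt}
\noindent\textbf{Reproduction} If the parents $Y\sim\nu$ and $Z\sim\nu'$ and the noise $\xi\sim\gamma$ are independent, the child $(Y+Z)/2+\xi$ has density
\begin{align}
\cB(\nu,\nu')(x)=\iint\gamma\Big(x-\frac{y+z}{2}\Big)\,\nu(dy)\,\nu'(dz)\in(0,1).
\end{align}
Any other nonsingular noise covariance reduces to this one by a linear change of variables.

\begin{definition}\label{def:sel} (Convex Selection)
A convex selection is a function $w=e^{-m}$, where $m:\R^d\to(-\infty,\infty]$ is convex and $0<\int w<\infty$.
\end{definition}
Such a $w$ is bounded and decays exponentially. Rescaling $w$ does not affect the dynamics below, and translating $w$ only translates them. We therefore assume that, for some $r_0\in(0,1]$ and $C<\infty$,
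\begin{align}\label{eq:norm}
m\ge0,\qquad m\le C\ \text{on the ball } B(0,r_0),\qquad |x|\le C(1+m(x)).
\end{align}

\noindent\textbf{Dynamics} Let $\cT(\nu,\nu')$ be the probability density proportional to $w\,\cB(\nu,\nu')$, and write $\cT\mu=\cT(\mu,\mu)$. From an initial probability measure $\mu_0$, the generations and their mean fitness are
\begin{align}
\mu_{n+1}=\cT\mu_n,\qquad \kappa_n=\int w\,\cB(\mu_n,\mu_n).
\end{align}
An \textit{equilibrium} is a probability measure $\pi$ with $\cT\pi=\pi$.

\vspace{5pt}
\noindent\textbf{Log-concavity} A function $f\ge0$ is $\beta$-log-concave if $f(x)e^{\beta|x|^2/2}$ is log-concave. We use four classical facts.
\begin{itemize}
\item[(F1)] Marginals and convolutions of log-concave functions are log-concave. The convolution of a $(1/s)$-log-concave density and a $(1/s')$-log-concave density is $1/(s+s')$-log-concave \cite{bl}.
\item[(F2)] If a density is $e^{-u^\top Au/2}$ times a log-concave function, with $A\succ0$, then $\Var F\le\E[\nabla F^\top A^{-1}\nabla F]$ for Lipschitz $F$ \cite{bl}.
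\item[(F3)] A $1$-log-concave law on $\R$ is the image of $\mathcal N(0,1)$ under a nondecreasing $1$-Lipschitz map \cite{caf}.
\item[(F4)] If $\nu$ is $\beta$-log-concave and $\log(d\mu/d\nu)$ is $L$-Lipschitz, then $\KL(\mu\|\nu)\le L^2/(2\beta)$ \cite{be}.
\end{itemize}
When $m-\alpha|x|^2/2$ is convex for some $\alpha>0$, we call $m$ $\alpha$-convex and define $\beta_\alpha\in(1/2,\alpha+1)$ and $\rho_\alpha<1$ by
\begin{align}\label{eq:beta}
\beta_\alpha=\alpha+\frac{2\beta_\alpha}{1+2\beta_\alpha},\qquad \rho_\alpha=\frac{2}{1+2\beta_\alpha}.
\end{align}
The two closest earlier results follow. Our proofs use neither of them.

\begin{proposition}\label{prop:quad}\cite{clp} (Quadratic Selection)
If $m(x)=\alpha|x|^2/2$, there is a unique equilibrium. It is Gaussian, and $\mu_n$ converges to it exponentially fast for every $\mu_0$.
\end{proposition}

\begin{proposition}\label{prop:strong}\cite{cps,kmp} (Strongly Convex Selection)
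If $m$ is finite, smooth and $\alpha$-convex, there is a $\beta_\alpha$-log-concave equilibrium $\pi$. If $\mu_0$ has a positive $C^1$ density with $\|\nabla\log(\mu_0/\pi)\|_\infty<\infty$, then $\KL(\mu_n\|\pi)\le C\rho_\alpha^{2n}$.
\end{proposition}

The hypothesis of Proposition \ref{prop:strong} ties the tails of $\mu_0$ to those of the unknown $\pi$. It fails for every compactly supported $\mu_0$, and it does not exclude equilibria with other tails. Moreover $\rho_\alpha\to1$ as $\alpha\to0$.

\vspace{5pt}
\noindent\textbf{Problem Statement} We ask whether every convex selection has a unique equilibrium, whether every initial population converges to it, and how fast.

\section{Main Results and Discussion}
We first relate inheritance to the variance of the mixed sample (Theorem \ref{thm:var}). We then state the global convergence result (Theorem \ref{thm:main}), its sharp form under strong convexity (Theorem \ref{thm:rate}), and its consequence for a moving optimum (Theorem \ref{thm:move}).

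\vspace{5pt}
\noindent\textbf{Domain Mixup of Log-concave Laws} By (F1), the Gaussian computation of \cite{zt} extends to log-concave laws. If independent $Y$ and $Z$ are $(1/s)$-log-concave, then $\lambda Y+(1-\lambda)Z$ is $1/(g(\lambda)s)$-log-concave. Reproduction thus acts on the variance bound $s$ by
\begin{align}\label{eq:mix}
s\longmapsto g(1/2)\,s+1=s/2+1,
\end{align}
which has the fixed point $2$. Call a density \textit{admissible} if it is $w$ times a $\frac12$-log-concave function. By \eqref{eq:mix}, $\cT(\nu,\nu')$ is admissible when $\nu,\nu'$ are both $\frac12$-log-concave or both point masses. Mixup therefore maintains strong log-concavity even when selection contributes none.

\vspace{5pt}
\noindent\textbf{Conditional Mixup Variance} Given a child with trait $x$, the law of its parents and the normalized variance of their mixture are
\begin{align}\label{eq:Q}
Q_x(dy,dz)\propto\gamma\Big(x-\frac{y+z}{2}\Big)\nu(dy)\nu'(dz),\qquad
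V(x)=2\,\Big\|\Cov_{Q_x}\Big(\frac{Y+Z}{2}\Big)\Big\|_{\rm op}.
\end{align}
If the two parental log-densities are perturbed in the directions $h_0$ and $h_1$, then to first order, and up to a constant, the child's log-density is perturbed by
\begin{align}\label{eq:h}
h(x)=\E_{Q_x}[h_0(Y)+h_1(Z)].
\end{align}

\begin{theorem}\label{thm:var} (Mixup Variance Controls Inheritance)
Let $\nu,\nu'$ be $\beta$-log-concave densities with $\beta\ge1/2$.

(a) We have $V(x)\le2/(1+2\beta)\le1$ and, for Lipschitz $h_0,h_1$,
\begin{align}\label{eq:grad}
|\nabla h(x)|^2\le\frac{V(x)(2-V(x))}{2\beta}\;\E_{Q_x}\left[\frac{|\nabla h_0(Y)|^2+|\nabla h_1(Z)|^2}{2}\right].
\end{align}

(b) For each $R>0$ there is $\delta(R)>0$, depending only on $R$ and $m$, with the following property. If $\nu,\nu'$ are admissible and $\E_{Q_x}[m(Y)+m(Z)]\le R$, then $V(x)\le1-\delta(R)$.
\end{theorem}
Appendix \ref{app:var} contains the proof.

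\begin{remark}
At the largest possible $V$, the factor in \eqref{eq:grad} equals $(2/(1+2\beta))^2$. Taking suprema then recovers the contraction factor of \cite{cps,kmp}, which is $1$ at $\beta=1/2$. If we keep the variance, the factor at $\beta=1/2$ is $1-(1-V(x))^2$. Any loss of variance therefore produces a contraction, and part (b) shows that every convex selection causes such a loss.
\end{remark}

\begin{theorem}\label{thm:main} (Global Ergodicity)
Every convex selection has exactly one equilibrium $\pi$, and $\pi$ is admissible. There is $\rho<1$, depending only on $m$, such that for every probability measure $\mu_0$ on $\R^d$,
\begin{align}
\TV(\mu_n,\pi)+|\kappa_n-\kappa|\le C\rho^n\qquad\text{for all } n\ge0,
\end{align}
where $\kappa=\int w\,\cB(\pi,\pi)$ and $C$ depends on $m$ and $\mu_0$.
\end{theorem}
Appendix \ref{app:main} contains the proof.

\begin{remark}
No moment or regularity of $\mu_0$ is assumed. The theorem applies to $m(x)=|x|^p$ for all $p\ge1$, and to the indicator $w$ of any convex body. In particular, repeated same-class mixup with Gaussian noise and a convex body as acceptance region forgets its seed data exponentially fast.
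\end{remark}

\begin{remark}
Neither condition in Definition \ref{def:sel} can simply be dropped. If $w\equiv1$, every $\mathcal N(a,2I)$ is an equilibrium. If $w$ is the indicator of two unit balls at a large distance $D$, a small mass $\varepsilon$ on one ball, with the rest on the other, becomes $O(\varepsilon^2+e^{-D^2/10})$ in the next generation. Each ball then traps the populations that start in it.
\end{remark}

The rate in Theorem \ref{thm:main} comes from a spectral radius and is not explicit. Under strong convexity it can be computed.

\begin{theorem}\label{thm:rate} (Sharp Rate from Arbitrary Data)
If $m$ is also $\alpha$-convex, then for every $\mu_0$ there is $C$ such that
\begin{align}
\KL(\mu_n\|\pi)+\KL(\pi\|\mu_n)\le C\rho_\alpha^{2n}\qquad\text{for all } n\ge2.
\end{align}
\end{theorem}
Appendix \ref{app:rate} contains the proof.

\begin{remark}
The rate is optimal over $\alpha$-convex selections. For $m(x)=\alpha|x|^2/2$ and $\mu_0=\mathcal N(a,I/\beta_\alpha)$, one has $\mu_n=\mathcal N(\rho_\alpha^na,I/\beta_\alpha)$.
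\end{remark}

Finally, let the environment move with velocity $c\in\R^d$, so that generation $n$ is selected by $w(\cdot-nc)$. In the frame that moves with it, the dynamics are
\begin{align}\label{eq:move}
\mu_{n+1}(x)\propto w(x)\,\cB(\mu_n,\mu_n)(x+c).
\end{align}

\begin{theorem}\label{thm:move} (Moving Optimum)
Let $w$ be a convex selection and $w_c(x)=w(x)e^{-c\cdot x/2}$. If $w_c$ is integrable, all solutions of \eqref{eq:move} converge exponentially fast in total variation to the same limit. If $d=1$ and $w_c$ is not integrable, no solution converges.
\end{theorem}
Appendix \ref{app:move} contains the proof.

\begin{remark}
If $m$ grows faster than linearly, the trait distribution follows the optimum at every speed. If $d=1$ and $m(x)=a|x|$, it does so exactly when $|c|<2a$. Critical speeds for the infinitesimal model were studied through small-variance asymptotics in \cite{garnier}. The threshold here involves no approximation.
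\end{remark}

\section{Conclusion}
The infinitesimal model with discrete generations forgets its initial population under every convex selection, in every dimension and at an exponential rate. Same-domain mixup bounds the variance of the parental average, selection pushes that variance strictly below the bound, and the deficit contracts the influence of earlier generations. The argument does not cover overlapping generations or unequal mixing weights, and it gives an explicit rate only under strong convexity.

\begin{thebibliography}{99}
\bibitem{fisher} R.~A. Fisher, ``The correlation between relatives on the supposition of Mendelian inheritance,'' {\em Trans. Roy. Soc. Edinburgh}, vol.~52, pp.~399--433, 1918.
\bibitem{bev} N.~H. Barton, A.~M. Etheridge, and A.~V\'eber, ``The infinitesimal model: Definition, derivation, and implications,'' {\em Theor. Popul. Biol.}, vol.~118, pp.~50--73, 2017.
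\bibitem{turelli} M.~Turelli and N.~H. Barton, ``Genetic and statistical analyses of strong selection on polygenic traits: What, me normal?,'' {\em Genetics}, vol.~138, pp.~913--941, 1994.
\bibitem{cgp} V.~Calvez, J.~Garnier, and F.~Patout, ``Asymptotic analysis of a quantitative genetics model with nonlinear integral operator,'' {\em J. \'Ec. polytech. Math.}, vol.~6, 2019.
\bibitem{patout} F.~Patout, ``The Cauchy problem for the infinitesimal model in the regime of small variance,'' {\em Analysis \& PDE}, vol.~16, 2023.
\bibitem{raoul} G.~Raoul, ``Exponential convergence to a steady-state for a population genetics model with sexual reproduction and selection,'' {\em arXiv preprint}, 2021.
\bibitem{clp} V.~Calvez, T.~Lepoutre, and D.~Poyato, ``Ergodicity of the Fisher infinitesimal model with quadratic selection,'' {\em Nonlinear Analysis}, vol.~238, 2024.
\bibitem{cps} V.~Calvez, D.~Poyato, and F.~Santambrogio, ``Uniform contractivity of the Fisher infinitesimal model with strongly convex selection,'' {\em Analysis \& PDE}, 2025.
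\bibitem{kmp} K.~A. Khudiakova, J.~Maas, and F.~Pedrotti, ``$L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model,'' {\em Ann. Appl. Probab.}, 2025.
\bibitem{zt} M.~Zhong and R.~Tandon, ``Learning fair robustness via domain mixup,'' {\em arXiv preprint arXiv:2411.14424}, 2024.
\bibitem{mixup} H.~Zhang, M.~Cisse, Y.~N. Dauphin, and D.~Lopez-Paz, ``mixup: Beyond empirical risk minimization,'' in {\em International Conference on Learning Representations}, 2018.
\bibitem{vempala} S.~Vempala, ``Learning convex concepts from Gaussian distributions with PCA,'' in {\em IEEE Symposium on Foundations of Computer Science}, 2010.
\bibitem{bl} H.~J. Brascamp and E.~H. Lieb, ``On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation,'' {\em J. Funct. Anal.}, vol.~22, pp.~366--389, 1976.
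\bibitem{caf} L.~A. Caffarelli, ``Monotonicity properties of optimal transportation and the FKG and related inequalities,'' {\em Comm. Math. Phys.}, vol.~214, pp.~547--563, 2000.
\bibitem{be} D.~Bakry and M.~\'Emery, ``Diffusions hypercontractives,'' in {\em S\'eminaire de Probabilit\'es XIX}, pp.~177--206, 1985.
\bibitem{garnier} J.~Garnier, O.~Cotto, E.~Bouin, T.~Bourgeron, T.~Lepoutre, O.~Ronce, and V.~Calvez, ``Adaptation of a quantitative trait to a changing environment: New analytical insights on the asexual and infinitesimal sexual models,'' {\em Theor. Popul. Biol.}, vol.~152, 2023.
\end{thebibliography}

\appendices
\section{Proof of Theorem \ref{thm:var}}\label{app:var}
\begin{proof}
Fix $x$ and take expectations under $Q_x$. In the orthogonal coordinates $p=(y+z)/\sqrt2$ and $q=(y-z)/\sqrt2$, the density of $Q_x$ is
\begin{align}\label{eq:form}
\exp\Big(-\frac{\beta+1/2}{2}|p|^2-\frac{\beta}{2}|q|^2\Big)
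\end{align}
times a log-concave function. Fix a unit vector $e$, and put $U=e\cdot p$ and $\tau=\Var U>0$. Then $V(x)=\max_e\tau$, and (F2) gives $\tau\le1/(\beta+1/2)$.

\textit{Part (a).} Let $H=h_0(Y)+h_1(Z)$ and $\Gamma=\Cov(H,U)$. The laws $Q_x$ form an exponential family in $x$, so $h$ is smooth and $e\cdot\nabla h(x)=\Gamma/\sqrt2$. For every real $t$,
\begin{align*}
\frac{(\Gamma+t\tau)^2}{\tau}\le\Var(H+tU)
\le\E\Big[\frac{|\nabla_pH+te|^2}{\beta+1/2}+\frac{|\nabla_qH|^2}{\beta}\Big]
\le\frac{\E|\nabla H|^2}{\beta}+2t^2.
\end{align*}
The middle step is (F2), and the other two are the Cauchy--Schwarz inequality. The choice $t=\Gamma/(2-\tau)$ gives
\[
\frac{2\Gamma^2}{\tau(2-\tau)}\le\frac{\E|\nabla H|^2}{\beta}.
\]
Now $|\nabla H|^2=|\nabla h_0(Y)|^2+|\nabla h_1(Z)|^2$, and $\tau(2-\tau)$ increases on $[0,1]$. This proves \eqref{eq:grad}.

\textit{Part (b).} Let $M=m(y)+m(z)$. By admissibility, the density of $Q_x$ is the product of $e^{-M}$, the function \eqref{eq:form} with $\beta=1/2$, and a log-concave function. Choose $A>0$ with $e^{-A}+R/A\le1/4$, and let $\chi=e^{-(A-M)_+}$. Since $\chi\le e^{-A}+M/A$, we have $\E\chi\le1/4$.

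Put $G=U-\E U$. The function $\chi e^{-M}=e^{-\max(M,A)}$ is log-concave. Hence (F2) applies to each probability measure proportional to $\chi e^{tG}Q_x$, and shows that $t\mapsto\log\E[\chi e^{tG}]$ has second derivative at most $1$. For every $T>0$ it follows that
\begin{align}\label{eq:prod}
\E[\chi e^{TG}]\;\E[\chi e^{-TG}]\le e^{T^2}(\E\chi)^2\le e^{T^2}/16.
\end{align}
Where $\chi<1$ we have $M<A$. By \eqref{eq:norm} and $\E M\le R$, this implies $|G|\le r$ for a constant $r=r(R,m)$. Fix $T>0$ with $e^{Tr}\le e^{T^2/2}/4$. Then \eqref{eq:prod} shows that, for some $t\in\{T,-T\}$,
\begin{align}\label{eq:up}
\E e^{tG}\le\E[\chi e^{tG}]+e^{Tr}\le\tfrac12e^{T^2/2}.
\end{align}

On the other hand, $G$ is $1$-log-concave by (F1). By (F3) it has the law of $\phi(\xi)$, where $\xi\sim\mathcal N(0,1)$ and both $\phi(\xi)$ and $\xi-\phi(\xi)$ are nondecreasing in $\xi$. These two centered variables have nonnegative covariance, so $\E(\xi-\phi(\xi))^2\le1-\tau$. Let $D=e^{t\xi-T^2/2}$, so that $\E D=1$ and $\E D^2=e^{T^2}$. The Jensen and Cauchy--Schwarz inequalities give
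\[
\E e^{tG}=e^{T^2/2}\,\E\big[De^{t(\phi(\xi)-\xi)}\big]\ge e^{T^2/2}\exp\big(-Te^{T^2/2}\sqrt{1-\tau}\big).
\]
Comparison with \eqref{eq:up} yields $1-\tau\ge(\log2)^2\,T^{-2}e^{-T^2}=:\delta(R)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We condition on the oldest ancestors, which makes all laws log-concave. Lemma \ref{lem:found} controls those ancestors. Lemma \ref{lem:conf} shows that Theorem \ref{thm:var}(b) applies in most generations, and Lemma \ref{lem:forget} adds up the resulting gains.

\vspace{5pt}
\noindent\textbf{The Pedigree} The vertices of a pedigree of depth $n$ are the binary words $v$ of length $|v|\le n$. The root is $\emptyset$. The parents of $v$ are $v0$ and $v1$, and its child is $v^-$. Words of length $n$ are \textit{founders}. We write $\avg_k$ for the average over $|v|=k$.

Under $\mathbb P$, the founders $X_v$ are independent with given laws $\nu_v$. For $|v|<n$ we set $X_v=(X_{v0}+X_{v1})/2+\xi_v$, with independent $\xi_v\sim\gamma$. Define
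\[
\nu_v=\cT(\nu_{v0},\nu_{v1}),\qquad \kappa(v)=\int w\,\cB(\nu_{v0},\nu_{v1}),\qquad
\frac{d\Q}{d\mathbb P}=\prod_{|v|<n}\frac{w(X_v)}{\kappa(v)}.
\]
Integrating from the founders towards the root shows that $\Q$ is a probability measure under which $X_\emptyset\sim\nu_\emptyset$. It also shows that the tree is Markov from the root: given $X_v=x$, the parents of $v$ have the law $Q_{v,x}$ defined by \eqref{eq:Q} from $\nu_{v0}$ and $\nu_{v1}$. Expectations on a pedigree are taken under $\Q$.

Let $\nu^{\bx}$ be the law of the root when the founders are fixed at $\bx=(x_v)_{|v|=n}$. If all founders have law $\mu_0$, conditioning on their values $\mathbf X$ gives
\begin{align}\label{eq:mixture}
\mu_n=\E\,\nu^{\mathbf X}.
\end{align}
We say that $\mu_0$ has an exponential tail if $\mu_0(|x|>t)\le Ce^{-c_0t}$ for some $C,c_0>0$. Every measure of the form $\cT\mu$ has one, because it is bounded by a multiple of $w$.

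\begin{lemma}\label{lem:found}
Let all founders have a law $\mu_0$ with an exponential tail. Then $\E\avg_n|X_v|^4\le C$, where $C$ depends on $m$ and $\mu_0$ but not on $n$.
\end{lemma}
\begin{proof}
We first bound $\ell_k=-\log\kappa_k\ge0$. The function $\tilde m=-\log(w*\gamma)$ is convex by (F1). Suppose $m(x)<\infty$ and let $t=1/(1+|x|)$. The ball $(1-t)x+tB(0,r_0)$ lies within distance $1$ of $x$, and $m\le m(x)+C$ on it. By \eqref{eq:norm},
\[
\tilde m(x)\le m(x)+C+d\log(1+|x|)\le m(x)+C\sqrt{1+m(x)}.
\]
Jensen's inequality and the convexity of $\tilde m$ give
\[
\ell_{k+1}\le\iint\tilde m\Big(\frac{y+z}2\Big)\mu_{k+1}(dy)\mu_{k+1}(dz)\le\int\tilde m\,d\mu_{k+1},
\qquad \int m\,d\mu_{k+1}\le\log\int e^m d\mu_{k+1}\le\ell_k.
\]
Thus $\ell_{k+1}\le\ell_k+C\sqrt{1+\ell_k}$, and so $\ell_k\le C(k+1)^2$.

Let $N=2^n$ and $\Lambda_j=1+\log(N/j)$. Fix a set $J$ of $j$ founders, and let $\mathcal D$ be the set of their descendants. Bound $w(X_v)$ by $1$ for $v\in\mathcal D$. The other factors of $d\Q/d\mathbb P$ belong to complete subtrees that avoid $J$. Under $\mathbb P$, their product has mean $1$ and is independent of the founders in $J$. Hence
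\[
\Q(|X_v|>t\text{ for all }v\in J)\le(Ce^{-c_0t})^j\prod_{v\in\mathcal D}\kappa(v)^{-1}.
\]
At depth $n-1-k$ we have $\kappa(v)=\kappa_k$, and $\mathcal D$ has at most $\min(j,N2^{-k})$ vertices there. The logarithm of the last product is therefore at most
\[
C\sum_{k\ge0}(k+1)^2\min(j,N2^{-k})\le Cj\Lambda_j^3.
\]
There are at most $e^{j\Lambda_j}$ sets $J$. So the $j$th largest founder norm $R_j$ satisfies $\Q(R_j>t)\le\exp(j(C\Lambda_j^3-c_0t))$, which gives $\E R_j^4\le C\Lambda_j^{12}$. Finally, $N^{-1}\sum_j\Lambda_j^{12}\le\int_0^1(1-\log u)^{12}du<\infty$.
\end{proof}

Call a pedigree \textit{regular} if its founder laws are all point masses or all $\frac12$-log-concave. In that case $\nu_v$ is admissible for $|v|<n$. Use the noises and the nondegenerate founders as coordinates. Each $X_v$ is affine in them, so $d\Q/d\mathbb P$ is log-concave. By (F2) and the recursion \eqref{eq:mix},
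\begin{align}\label{eq:cov}
\Cov(\xi_v)\preceq I,\qquad\Cov(X_v)\preceq2I.
\end{align}
Write $a_v=\E X_v$, $b_k=\avg_k|a_v|^2$ and $M_k=\avg_k\E\,m(X_v)$.

\begin{lemma}\label{lem:conf}
There are constants $C_0,C_1$, depending only on $m$, such that every regular pedigree satisfies $\sum_{k<n}M_k\le C_0n+b_n$. If all founders are fixed at $0$, then also $|a_\emptyset|\le C_1$.
\end{lemma}
\begin{proof}
Given the founders, the other traits have density proportional to $\exp(-\sum_{|v|<n}m(x_v)-\mathcal E)$, where $\mathcal E=\frac12\sum_{|v|<n}|\xi_v|^2$. We have $\nabla_{x_v}\mathcal E=\xi_v-\frac12\xi_{v^-}$, with the last term absent at the root.

Fix $|v|<n$ and $t\in(0,1)$, and let $X^{(t)}$ be the configuration with $X_v$ replaced by $tX_v$. Making this substitution in the normalizing integral gives
\[
1\ge t^d\,\E\exp\big(m(X_v)-m(tX_v)+\mathcal E(X)-\mathcal E(X^{(t)})\big).
\]
By convexity, $m(x)-m(tx)\ge(1-t)(m(x)-m(0))$ when $m(x)<\infty$. Apply Jensen's inequality, divide by $1-t$ and let $t\uparrow1$. This gives
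\[
\E\,m(X_v)+\E\big[X_v\cdot(\xi_v-\tfrac12\xi_{v^-})\big]\le d+m(0).
\]
Put $\bar a_v=(a_{v0}+a_{v1})/2$ and $\eta_v=\E\xi_v=a_v-\bar a_v$. By \eqref{eq:cov},
\begin{align}\label{eq:virial}
\E\,m(X_v)+a_v\cdot(\eta_v-\tfrac12\eta_{v^-})\le C_0.
\end{align}
Let $u_k=\avg_k(a_v\cdot\eta_v)$ and $u_{-1}=0$. Since $\bar a_v\cdot\eta_v=a_v\cdot\eta_v-|\eta_v|^2$, we have, for $k\ge1$,
\[
\avg_k(a_v\cdot\eta_{v^-})=\avg_{k-1}(\bar a_v\cdot\eta_v)\le u_{k-1}.
\]
Hence $M_k+u_k-\frac12u_{k-1}\le C_0$ for $0\le k<n$. Summing over $k$,
\[
\sum_{k<n}M_k+\frac12\sum_{k<n}u_k+\frac12u_{n-1}\le C_0n.
\]
Also $a_v\cdot\eta_v\ge\frac12(|a_v|^2-|\bar a_v|^2)$, so $u_k\ge\frac12(b_k-b_{k+1})$. Both $\sum_{k<n}u_k$ and $u_{n-1}$ are therefore at least $-b_n/2$. This proves the first claim.

If all founders are $0$, then by symmetry $a_v$ depends only on $|v|$. Choose a non-founder $v$ with $|a_v|$ maximal. Then $a_v\cdot\eta_v\ge0$ and, unless $v$ is the root, $a_v\cdot\eta_{v^-}=a_v\cdot(a_{v^-}-a_v)\le0$. By \eqref{eq:virial}, $\E\,m(X_v)\le C_0$. Now \eqref{eq:norm} gives $|a_\emptyset|\le|a_v|\le C_1$.
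\end{proof}

\begin{lemma}\label{lem:forget}
For each $K\ge1$ there is a sequence $\varepsilon_n(K)\to0$, depending only on $K$ and $m$, with the following property. Take a regular pedigree of depth $n\ge2$ with $b_n\le K$. For $|v|=n-1$ let $h_v$ be $L_v$-Lipschitz, with $\avg_{n-1}L_v^4\le K$. Then
\[
h_\emptyset(x)=\E\Big[\sum_{|v|=n-1}h_v(X_v)\,\Big|\,X_\emptyset=x\Big]
\quad\text{satisfies}\quad \Var h_\emptyset(X_\emptyset)\le\varepsilon_n(K).
\]
\end{lemma}
\begin{proof}
For $|v|\le n-2$ define $h_v(x)=\E_{Q_{v,x}}[h_{v0}(Y)+h_{v1}(Z)]$ and $L_v^2=(L_{v0}^2+L_{v1}^2)/2$. By the Markov property, this agrees with the definition of $h_\emptyset$. Apply Theorem \ref{thm:var}(a) with $\beta=1/2$, where the factor is $1-(1-V)^2\le1$. It shows that $h_v$ is $L_v$-Lipschitz and that
\[
I_k=\avg_k\E|\nabla h_v(X_v)|^2
\]
is nondecreasing in $k$. Moreover $\avg_kL_v^4\le K$ for all $k<n$, and $I_{n-1}\le\sqrt K$.

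Fix $R>0$ and write $\delta=\delta(R)$. For $|v|=k\le n-2$, let $F_v$ be the event that $\E[m(X_{v0})+m(X_{v1})\mid X_v]>R$. Markov's inequality gives $\avg_k\Q(F_v)\le2M_{k+1}/R$. Outside $F_v$, the factor in \eqref{eq:grad} is at most $1-\delta^2$ by Theorem \ref{thm:var}(b). Therefore
\begin{align*}
I_{k+1}-I_k&\ge\delta^2\avg_k\E\big[|\nabla h_v(X_v)|^2\,\mathbf 1_{F_v^c}\big]\\
&\ge\delta^2\big(I_0-\avg_k[L_v^2\,\Q(F_v)]\big)\ge\delta^2\big(I_0-\sqrt{2KM_{k+1}/R}\big).
\end{align*}
By Lemma \ref{lem:conf}, the mean of $M_1,\dots,M_{n-1}$ is at most $2C_0+K$. Sum over $0\le k\le n-2$ and use the concavity of the square root:
\[
I_0\le\frac{\sqrt K}{(n-1)\,\delta(R)^2}+\sqrt{\frac{2K(2C_0+K)}{R}}.
\]
The infimum of the right side over $R$ tends to $0$ as $n\to\infty$. By (F2), $\Var h_\emptyset(X_\emptyset)\le2I_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textit{Step 1: trajectories merge.} Let $\sigma_n=\cT^n\delta_0=\nu^{\mathbf 0}$. Take a founder vector $\bx$ with $\avg_n|x_v|^4\le K$, and put $s_v=(x_{v0}+x_{v1})/2$ for $|v|=n-1$. With the founders fixed at $t\bx$, $0\le t\le1$, the law of the other traits depends on $t$ only through the factor $\exp(t\sum_vs_v\cdot X_v)$ and the normalization. Apply Lemma \ref{lem:forget} with $h_v(x)=s_v\cdot x$. For every Borel set $S$,
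\[
\Big|\frac{d}{dt}\nu^{t\bx}(S)\Big|=\big|\Cov\big(\mathbf 1_S(X_\emptyset),h_\emptyset(X_\emptyset)\big)\big|\le\sqrt{\varepsilon_n(K)}.
\]
Hence $\TV(\nu^{\bx},\sigma_n)\le\sqrt{\varepsilon_n(K)}$. If $\mu_0$ has an exponential tail, then \eqref{eq:mixture} and Lemma \ref{lem:found} give $\TV(\mu_n,\sigma_n)\le\sqrt{\varepsilon_n(K)}+C/K$ for every $K\ge1$. Thus
\begin{align}\label{eq:merge}
\TV(\mu_n,\sigma_n)\to0.
\end{align}

\textit{Step 2: existence and uniqueness.} By Lemma \ref{lem:conf} and \eqref{eq:cov}, the laws $\sigma_n$ have bounded means and covariances. A subsequence $\sigma_{n_j}$ therefore converges weakly to some $\pi$. Then $\cB(\sigma_{n_j},\sigma_{n_j})\to\cB(\pi,\pi)$ pointwise and boundedly. Since $w$ is integrable, $\sigma_{n_j+1}\to\cT\pi$ in total variation. Taking $\mu_0=\sigma_1$ in \eqref{eq:merge} gives $\TV(\sigma_{n+1},\sigma_n)\to0$, so $\cT\pi=\pi$. The function $\cB(\pi,\pi)$ is a pointwise limit of $\frac12$-log-concave functions, so $\pi$ is admissible.

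Taking $\mu_0=\pi$ in \eqref{eq:merge} shows that $\sigma_n\to\pi$. For an arbitrary $\mu_0$, apply \eqref{eq:merge} to the trajectory that starts at $\mu_1$. We obtain $\TV(\mu_n,\pi)\to0$. In particular, there is no other equilibrium.

\textit{Step 3: the rate.} Let $\mathcal X=\{f\in L^1(\pi):\int f\,d\pi=0\}$. For $n\ge1$ we can write $\mu_n=(1+f_n)\pi$, where $f_n\in\mathcal X$ and $f_n\to0$. The bilinear map
\[
(f,f')\longmapsto\cB(f\pi,f'\pi)/\cB(\pi,\pi)
\]
is bounded on $L^1(\pi)$, with norm at most $1/\kappa$. Let $Pf$ be its value at $(f,1)$. Expanding $\cT$ around $\pi$ gives
\begin{align}\label{eq:lin}
f_{n+1}=\cL f_n+O(\|f_n\|^2),\qquad \cL f=2Pf-\int2Pf\,d\pi.
\end{align}

The operator $\cL$ is compact on $\mathcal X$. Indeed, $\pi\,Pf=\kappa^{-1}w\,\cB(f\pi,\pi)$, and for $\|f\|\le1$ the functions $\cB(f\pi,\pi)$ are uniformly bounded and uniformly Lipschitz. The Arzel\`a--Ascoli theorem and dominated convergence then apply.

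Let $f\in\mathcal X$ be Lipschitz. The pedigree whose founders all have law $\pi$ is regular, and Lemma \ref{lem:found} bounds its $b_n$ uniformly in $n$. With $h_v=f$ at depth $n-1$, we have $h_\emptyset=(2P)^{n-1}f$. Since $P1=1$, it follows that $\cL^{n-1}f=h_\emptyset-\int h_\emptyset\,d\pi$. Lemma \ref{lem:forget} now gives $\cL^nf\to0$.

Suppose the spectral radius of $\cL$ were at least $1$. By compactness, there would be a nonzero bounded complex functional $\varphi$ with $\varphi\circ\cL=\zeta\varphi$ and $|\zeta|\ge1$. For Lipschitz $f\in\mathcal X$ we would have $\zeta^n\varphi(f)=\varphi(\cL^nf)\to0$, so $\varphi(f)=0$. Such $f$ are dense, which is a contradiction.

Choose $\rho<1$ above the spectral radius, and an equivalent norm in which $\|\cL\|<\rho$. Since $f_n\to0$, \eqref{eq:lin} gives $\|f_{n+1}\|\le\rho\|f_n\|$ for all large $n$. Finally, $|\kappa_n-\kappa|\le2\TV(\mu_n,\pi)$ because $0\le w\le1$.
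\end{proof}

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}
\begin{proof}
Consider a pedigree of depth $n\ge1$ with fixed founders. The laws $\nu_v$ at depth $n-1$ are $(\alpha+1)$-log-concave, hence $\beta_\alpha$-log-concave. By \eqref{eq:mix} and \eqref{eq:beta}, this property passes to all their descendants. The factor in \eqref{eq:grad} is then at most $\rho_\alpha^2$ at every vertex of depth at most $n-2$.

Take two founder vectors $\bx,\bx'$, with parental midpoints $s_v,s'_v$, and let $\bx_t=(1-t)\bx'+t\bx$. As in Step 1, on $\{w>0\}$ the function $\partial_t\log\nu^{\bx_t}$ equals $h_\emptyset$ up to a constant, where $h_v(x)=(s_v-s'_v)\cdot x$ at depth $n-1$. Iterating \eqref{eq:grad} gives
\[
\|\nabla h_\emptyset\|_\infty^2\le\rho_\alpha^{2n-2}\avg_n|x_v-x'_v|^2.
\]
Integrating in $t$ and using (F4),
\[
\KL(\nu^{\bx}\|\nu^{\bx'})\le\frac{\rho_\alpha^{2n-2}}{2\beta_\alpha}\avg_n|x_v-x'_v|^2.
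\]
Draw $\bx$ and $\bx'$ independently, under the measures $\Q$ of the pedigrees with founder laws $\mu_1$ and $\pi$. By \eqref{eq:mixture}, the joint convexity of relative entropy and Lemma \ref{lem:found}, we get $\KL(\mu_{n+1}\|\pi)\le C\rho_\alpha^{2n}$. Exchanging $\bx$ and $\bx'$ gives the other bound.
\end{proof}

\section{Proof of Theorem \ref{thm:move}}\label{app:move}
\begin{proof}
Mixup doubles the range of finite exponential moments, because
\begin{align}\label{eq:mgf}
\int e^{\theta\cdot x}\,\cB(\mu,\mu)(x)\,dx=e^{|\theta|^2/2}\Big(\int e^{\theta\cdot x/2}\,d\mu\Big)^2.
\end{align}
Since $\mu_1\le Cw$ and $w$ is bounded, the probability measure $\tilde\mu_n\propto e^{c\cdot x/2}\mu_n$ is well defined for all large $n$. The identity
\[
\gamma\Big(x+c-\frac{y+z}2\Big)=\gamma\Big(x-\frac{y+z}2\Big)\,e^{-c\cdot x}\,e^{c\cdot y/2}\,e^{c\cdot z/2}\,e^{-|c|^2/2}
\]
turns \eqref{eq:move} into $\tilde\mu_{n+1}\propto w_c\,\cB(\tilde\mu_n,\tilde\mu_n)$.

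Suppose $w_c$ is integrable. By Theorem \ref{thm:main}, $\tilde\mu_n$ converges exponentially fast to the equilibrium $\tilde\pi$ of $w_c$, and its mean fitness stays bounded below. Hence $\tilde\mu_{n+1}\le Cw_c$ and $\tilde\mu_{n+1}\le C\cB(\tilde\mu_n,\tilde\mu_n)$, uniformly in $n$. A fixed number of applications of \eqref{eq:mgf} then bounds $\int e^{-c\cdot x}d\tilde\mu_n$ uniformly for large $n$. The same integral is finite for the admissible law $\tilde\pi$. By Cauchy--Schwarz,
\[
\int e^{-c\cdot x/2}\,|\tilde\mu_n-\tilde\pi|\le C\sqrt{\TV(\tilde\mu_n,\tilde\pi)}.
\]
So $\mu_n$ converges exponentially fast to the probability measure proportional to $e^{-c\cdot x/2}\tilde\pi$.

Now suppose that $d=1$ and $w_c$ is not integrable. Being log-concave, $w_c$ is then monotone. It is not constant, because $w$ is integrable. By the continuity argument of Step 2, a limit of $\mu_n$ would be a fixed point of \eqref{eq:move}, and by \eqref{eq:mgf} it would have all exponential moments. Its tilt $\tilde\pi$ would satisfy $\tilde\pi\propto w_c\,\cB(\tilde\pi,\tilde\pi)$. Reproduction preserves the mean, whereas weighting a positive density by a nonconstant monotone function changes it. This is a contradiction.
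\end{proof}
\end{document}
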